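# Optimal Plans for Analytic Stochastic Dynamic Programs with Negligible Ties Have Finitely Many Regimes

Claude

*Autonomous unpublished manuscript*

We study infinite horizon discounted dynamic programs with compact state, action and parameter spaces of any finite dimension. Rewards and transition densities are assumed real analytic, and indifference between decisions is assumed to occur only on null sets of states. We prove that the value function and an optimal plan are piecewise analytic, jointly in the state and the parameters, with finitely many pieces. In fact they are definable in an o-minimal structure. Concavity, interiority and second order conditions are not required. It follows that comparative statics change sign a bounded number of times and that, when the density is positive, stationary equilibria of economies of such agents are generically finite in number. *Journal of Economic Literature* Classification Numbers: C61, C62, C65.

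Blume, Easley and O'Hara [5] asked whether the solution of a stochastic dynamic program can be described well enough to support comparative statics. They observed that integration against a smooth transition density makes the continuation value smooth, however rough the value function may be. Today's decision is then a classical maximization problem. Where that problem is concave, interior and nondegenerate, the plan is differentiable in the state.

Comparative statics, however, usually concerns a price, a tax rate or the discount factor, and no noise is added to these. If the plan jumps or meets a constraint at some future states, the continuation value need not be smooth in such parameters. Its singularities feed back through the Bellman equation, and one might expect them to multiply without end.

We show that analytic noise prevents this, provided the other data are analytic, the spaces are compact and ties are negligible. As the parameters vary, the continuation value stays *exactly* inside finitely many finite dimensional analytic families. The dynamic program thus reduces to a static problem with finitely many coefficients, and the product of the state and parameter spaces splits into finitely many cells on which an optimal plan is analytic. No degenerate parameter values are excluded. For one fixed parameter value the conclusion follows quickly from the idea in [5]. The new content is the dependence on parameters.

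Earlier results are of two kinds. For a continuum of states, Santos [19] obtained one derivative of the plan under strong concavity and interiority. Araujo [1] and Santos [20] showed that higher derivatives can fail without noise, and Norets [17] studied differentiability in parameters for dynamic discrete choice. These results do not limit the number of regimes. For finitely many states, finiteness theorems go back to Blackwell [3] and Bewley and Kohlberg [2]; see also Feinberg and He [14]. The closest work is that of Bolte, Gaubert and Vigeral [7], who use o-minimal structures, as Blume and Zame [6] did in static equilibrium theory. With finitely many states the value solves finitely many equations from the outset. With a continuum of states, that reduction is what has to be proved, and we know of no earlier theorem that provides it.

Section 1 describes the model, Section 2 treats finite horizons and policy improvement, and Section 3 proves the main theorem. Section 4 applies it to nonconvex growth and shows that it fails with $C^\infty$ noise or with no noise. Two technical lemmas are proved in the Appendix.

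## 1. OPTIMAL PLANS FOR A FAMILY OF DECISION PROBLEMS

DEFINITION 1. A *parametrized decision model* consists of the following objects.

- (i) A state space $S$, an action space $A$, a space $Y$ of post-decision states, and a parameter space $\Theta$.
- (ii) A reward $U(s,a,\theta)$ and a discount factor $\beta(\theta)$.
- (iii) A post-decision state $y=h(s,a,\theta)\in Y$.
- (iv) A probability density $p(y,\cdot,\theta)$ on $S$ for the next state.

ASSUMPTION 1. $S$ is a finite disjoint union of copies of $[0,1]^k$, and $A$ is a finite disjoint union of copies of $[-1,1]^l$, $l\ge0$. $Y$ is a finite union of disjoint compact boxes, and $\Theta$ is a compact box.

ASSUMPTION 2. $U$, $\beta$, $h$ and $p$ are real analytic on neighborhoods of their domains.

ASSUMPTION 3. $0\le\beta(\theta)\le\bar\beta$, where $0<\bar\beta<1$.

Constraints enter through the parametrization of actions, and they may bind. For instance, $b_0(s,\theta)\le y\le b_1(s,\theta)$ is represented by $h=b_0+(1+a)(b_1-b_0)/2$. The separate cubes allow discrete choices and discrete state components.

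Choose a small complex neighborhood of $Y$. Let $H$ be the Banach space of bounded holomorphic functions on it that are real at real points, with the supremum norm. Then $(s,\theta)\mapsto p(\cdot,s,\theta)$ is an analytic map into $H$. For $W\in H$ put
$$Q_{W,\theta}(s,a)=U(s,a,\theta)+\beta(\theta)W(h(s,a,\theta)),\qquad T_\theta W=\int_S p(\cdot,s,\theta)\max_aQ_{W,\theta}(s,a)\,ds .$$
The following is the usual contraction argument [4], together with the bound $\|\int p(\cdot,s,\theta)f(s)\,ds\|\le C\int|f|$. The letter $C$ always denotes a real constant.

THEOREM 1.1. *Under Assumptions 1 to 3, $T_\theta$ has a unique fixed point $W_\theta$, and $\theta\mapsto W_\theta\in H$ is Lipschitz. The value function is $V(s,\theta)=\max_aQ_{W_\theta,\theta}(s,a)$, and the optimal actions are the maximizers.*

DEFINITION 2. A *randomized plan* is a measure $\mu$ on $S\times A$ whose first marginal is Lebesgue measure. A plan $\sigma:S\to A$ is a special case. At a given $\theta$, let
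$$r_\mu=\int p(\cdot,s,\theta)U\,d\mu,\qquad P_\mu W=\beta\int p(\cdot,s,\theta)W(h)\,d\mu .$$
The *continuation value* of $\mu$ is $W_\mu=(I-P_\mu)^{-1}r_\mu$, and its *loss* is $\mathcal L(\mu)=\int(V-Q_{W_\theta,\theta})\,d\mu\ge0$.

The operator $P_\mu$ contracts the supremum norm on $Y$, and $(I-P_\mu)(W_\theta-W_\mu)=\int p\,(V-Q_{W_\theta,\theta})\,d\mu$. Hence, uniformly in $\mu$ and $\theta$,
$$\|P_\mu^n\|\le C\bar\beta^{\,n},\qquad \|W_\theta-W_\mu\|\le C\mathcal L(\mu).\tag{1}$$

ASSUMPTION 4 (negligible ties). For each $\theta_0\in\Theta$ and all $(W,\theta)$ in some neighborhood of $(W_{\theta_0},\theta_0)$ in $H\times\Theta$, the following holds for almost every $s$: all maximizers of $Q_{W,\theta}(s,\cdot)$ give the same post-decision state.

PROPOSITION 1.1. *Given Assumptions 1 to 3, each of the following implies Assumption 4.*

- (a) *$A$ is finite, and at no $\theta$ do two actions have the same value of $Q_{W_\theta,\theta}$ throughout a cube of $S$.*
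- (b) *$s=(x,z)$, $h$ does not depend on $z$, and at each $(s,\theta)$ actions with the same $D_zU$ have the same $h$.*
- (c) *$S$ and $Y$ are intervals, $h(s,A,\theta)$ is an interval with endpoints nondecreasing in $s$, and $U=u(s,h,\theta)$, where $u$ has strictly increasing differences in $(s,y)$.*
- (d) *$Y$ and each $h(s,A,\theta)$ are convex, each $W_\theta$ is concave, and $U=u(s,h,\theta)$, where $u$ is uniformly strongly concave in $y$.*

*Proof.* (a) Nearby differences of $Q$ are nonzero analytic functions, so their zero sets are null. (b) The maximum is Lipschitz in $s$. At an interior point of differentiability its $z$-gradient equals $D_zU$ at every maximizer. (c) Every optimal selection of $y$ is nondecreasing in $s$, so ties occur at countably many states. (d) The maximand remains strictly concave in $y$ when $W$ is close to $W_{\theta_0}$. Q.E.D.

DEFINITION 3. A set or function is *subanalytic* if it is first order definable in the real field with all analytic functions restricted to compact boxes. It is *definable* if the exponential function may be used as well. These are the structures $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,exp}$.

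We use the following known facts. Parts (i) and (ii) are in [11, 12, 13], part (iii) is in [9], and part (iv) is in [21, Chap. 5].

THEOREM 1.2.

- (i) *Both structures are o-minimal and admit selections from correspondences. The domain of a definable map splits into finitely many definable analytic cells on which the map is analytic. The members of a definable family have a bounded number of connected components.*
- (ii) *Subanalytic functions of one variable are polynomially bounded at infinity. One that tends to $0$ as $\eta\downarrow0$ is $O(\eta^\gamma)$ for some $\gamma>0$.*
- (iii) *If $f(s,t)$ is bounded and subanalytic, then $t\mapsto\int_Sf(s,t)\,ds$ is definable.*
- (iv) *In a subanalytic family of subsets of $[0,1]^k$ with empty interior, the $r$-neighborhood of every member has volume at most $Cr$ for $r\le1$.*

## 2. FINITE HORIZON PLANS AND POLICY IMPROVEMENT

Theorem 1.2(iii) cannot simply be iterated, because its conclusion is weaker than its hypothesis. We need a property of continuation values that survives both maximization and integration. It is convenient to state it with infinitesimals.

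Fix an ultrafilter on the set $\Theta$. For a Banach space $E$, let ${}^*E$ be the ultrapower: families $(v_\theta)$ in $E$, identified when they agree on a member of the ultrafilter. Norms, maxima and integrals are computed separately for each $\theta$. A vector is *finite* if its norm is below some real number, and *infinitesimal* if its norm is below every positive real number. A finite scalar is a real number, its *standard part*, plus an infinitesimal.

Let $\theta^*$ and $W^*$ be the classes of $(\theta)$ and $(W_\theta)$, and let $\theta_0$ be the standard part of $\theta^*$. Then $W^*-W_{\theta_0}$ is infinitesimal.

A *germ* means a real analytic germ at the origin, from one Banach space to another. Germs can be evaluated at infinitesimal arguments.

DEFINITION 4. A vector in ${}^*E$ is *tame* if it equals $\lambda\Psi(t)$, where $\lambda\in{}^*\mathbb R$, $\Psi$ is an $E$-valued germ in finitely many variables, and $t$ is infinitesimal.

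Tame vectors form a vector space over ${}^*\mathbb R$. To add two of them, factor out the larger scalar and treat the infinitesimal part of the ratio as one more variable. We use this device repeatedly.

LEMMA 2.1. *A nonzero tame vector can be written as $\lambda\Psi(t)$ with $\Psi(0)\ne0$. Consequently a finite tame vector has the form $\Psi(t)$, with $\Psi(0)=0$ if the vector is infinitesimal.*

*Proof.* Given $\Psi$, consider the ideal of convergent power series generated by all $\ell\circ\Psi$, $\ell\in E'$. It is generated by finitely many $f_i=\ell_i\circ\Psi$. For suitable arbitrarily small polyradii $\rho$, the Grauert–Hironaka division theorem [15] gives bounded linear operators $D_i$ on the space of series with $\sum|c_I|\rho^I<\infty$, such that $f=\sum f_iD_if$ for every member $f$ of the ideal in that space.

The space is a weighted $\ell^1$ space, so the $D_i$ also act on $E$-valued series and commute with functionals. Thus $\Psi=\sum f_i\Psi_i$. Suppose $|f_1(t)|$ is the largest of the $|f_i(t)|$. Then $\Psi(t)/f_1(t)$ is the value of a germ at an infinitesimal point, and $\ell_1$ sends it to $1$. That germ therefore has a nonzero constant term. Q.E.D.

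The next lemma is proved in the Appendix.

LEMMA 2.2. *Let $\Phi$ be an $E$-valued analytic map near a compact set $\Lambda\subset\mathbb R^n$. Let $\varphi$ be a subanalytic map on ${}^*(0,1)^k$, with parameters in ${}^*\mathbb R$, whose values have standard parts in $\Lambda$. Then $\int\Phi(\varphi(\tau))\,d\tau$ is tame.*

The following lemma returns us to ordinary statements.

LEMMA 2.3. *Suppose a bounded family $(v_\theta)$ in $E$ is tame for every ultrafilter. Then all the $v_\theta$ lie in the images of finitely many analytic maps from closed finite dimensional cubes into $E$.*

*Proof.* Otherwise the sets $\{\theta:v_\theta\notin\operatorname{Im}\Psi\}$, indexed by such maps $\Psi$, have the finite intersection property. They then belong to one ultrafilter, contrary to Lemma 2.1. Q.E.D.

THEOREM 2.1. *Under Assumptions 1 to 3, the value function and the optimal action correspondence of every finite horizon problem are definable jointly in $(s,\theta)$.*

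*Proof.* If $w=\Psi(t)$, then $Q_{w,\theta^*}$ is subanalytic and has a subanalytic maximizer. By Lemma 2.2, $T_{\theta^*}w$ is tame. So for each $n$ the functions $T_\theta^n0$ lie in the images of finitely many analytic maps $\Psi_j$. If $(y,\theta)\mapsto T^n_\theta0(y)$ is definable, so is the relation "$T_\theta^n0=\Psi_j(t)$ on $Y$." Theorem 1.2(iii) then shows that $T_\theta^{n+1}0$ is definable. Q.E.D.

The number of variables in $\Psi_j$ may grow with the horizon, so we cannot pass to the limit. As a first step we show that tame approximations to $W^*$ can be improved very quickly. The idea that policy iteration behaves like Newton's method is classical; see Puterman and Brumelle [18].

THEOREM 2.2. *Under Assumptions 1 to 4, suppose $w_1$ is tame and $e=\|W^*-w_1\|$ is infinitesimal. Then some tame $w$ satisfies $\|W^*-w\|\le e^2$.*

*Proof.* Write $w_1=\Psi(t^*)$, so that $\Psi(0)=W_{\theta_0}$. Let $(t,\theta)$ range over a compact box, a neighborhood of $(0,\theta_0)$ in $\mathbb R^n\times\Theta$, on which Assumption 4 applies to $(\Psi(t),\theta)$. Let $d(s,t,\theta,\eta)$ be the diameter of the set of post-decision states of the actions that maximize $Q_{\Psi(t),\theta}(s,\cdot)$ to within $\eta$.

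This function is bounded, subanalytic and upper semicontinuous. Its integral over $s$ is upper semicontinuous in $(t,\theta)$ and decreases to zero as $\eta\downarrow0$. By Dini's theorem the convergence is uniform.

Let $\rho(\eta)$ be the supremum of those $r\ge0$ for which some set $\{s:d(s,t,\theta,\eta)\ge r\}$ contains a ball of radius $r$. Then $\rho$ is subanalytic and tends to zero, so $\rho(\eta)<C\eta^\gamma$ for small $\eta$. For $r=C\eta^\gamma$, each set $\{d\ge r\}$ lies within distance $r$ of its boundary. Theorem 1.2(iv) now gives
$$\int d(s,t,\theta,\eta)\,ds\le C'\eta^\gamma .\tag{2}$$

Take any tame $w$ with $\|W^*-w\|\le e$. Let $\sigma$ be a subanalytic maximizer of $Q_{w,\theta^*}$, and let $\sigma^*$ be optimal. Write $y(s)$ and $y^*(s)$ for their post-decision states. Both plans maximize $Q_{w_1,\theta^*}$ to within $4e$. By the choice of $\sigma$, Cauchy's estimates and (2),
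$$\mathcal L(\sigma)\le\beta\int\big[(W^*-w)(y^*(s))-(W^*-w)(y(s))\big]ds\le Ce^\gamma\|W^*-w\| .$$

By Lemma 2.2, $r_\sigma$ and $P_\sigma$ are finite and tame, the latter in the space of bounded operators on $H$. Write $P_\sigma=\Pi(t')$. The powers of $\Pi(0)$ obey the bound in (1), so $I-\Pi(0)$ is invertible and $W_\sigma$ is tame. By (1), replacing $w$ with $W_\sigma$ multiplies the error by at most $Ce^\gamma$. Repeat this $n$ times, where $n\gamma>1$. Q.E.D.

## 3. THE FINITE STRUCTURE OF INFINITE HORIZON PLANS

Theorem 2.2 provides something like a formal expansion of $W^*$. Such expansions can diverge, and they can miss terms smaller than all orders. To rule out both possibilities we build one analytic family of plans that carries out all the remaining policy improvements at once. The construction is in the Appendix. In its statement, $\mathfrak b$ should be thought of as the set of quantities smaller than all orders.

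LEMMA 3.1. *Let Assumptions 1 to 3 hold. Let $O$ be a convex subring of ${}^*\mathbb R$ containing an infinite element, and let $\mathfrak b$ be its maximal ideal. Suppose $W^*$ can be approximated by tame vectors to within every positive number outside $\mathfrak b$. Then there are a tame $w$ and a positive infinitesimal $\varepsilon\notin\mathfrak b$ such that $Z^*=(W^*-w)/\varepsilon$ is infinitesimal, and there are randomized plans $\mu_Z$, indexed by the infinitesimal $Z\in{}^*H$, with these properties.*

- (i) *For every Banach-valued analytic $\Phi$ on $S\times A\times\Theta$, there are a germ $F$ and an infinitesimal tuple $t$ such that $\int\Phi(s,a,\theta^*)\,d\mu_Z=F(Z,t)$ for all such $Z$.*
- (ii) *$\mathcal L(\mu_Z)\le\delta+C\|Z-Z^*\|^2$ for some $\delta\in\mathfrak b$.*

THEOREM 3.1. *Under Assumptions 1 to 4:*

- (i) *There are finitely many analytic maps $\Psi_j$, from closed finite dimensional cubes into $H$, whose images contain every $W_\theta$.*
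- (ii) *The functions $W_\theta(y)$ and $V(s,\theta)$ are jointly definable in their arguments. The set of $(s,\theta,a)$ with $a$ optimal is definable.*
- (iii) *There are a definable optimal plan $\sigma(s,\theta)$ and a partition of $S\times\Theta$ into finitely many analytic cells, on each of which $V$ and $\sigma$ are analytic.*

*Proof.* By Lemma 2.3, part (i) follows if $W^*$ is tame for every ultrafilter. Suppose it is not. Then
$$\mathcal E=\{\|W^*-w\|:w\text{ tame}\}$$
consists of positive numbers, and it contains the infinitesimal $\|W^*-W_{\theta_0}\|$. By Theorem 2.2,
$$O=\{x:|x|\le1/e\text{ for some }e\in\mathcal E\}$$
is a convex subring. Its maximal ideal is $\mathfrak b=\{x:|x|<e\text{ for all }e\in\mathcal E\}$, and Lemma 3.1 applies. We shall find an element of $\mathcal E$ in $\mathfrak b$, which is absurd.

Take $w$, $\varepsilon$ and $\mu_Z$ from the lemma. Since $\varepsilon^4\notin\mathfrak b$, there is a tame $w_2$ with $\|W^*-w_2\|\le\varepsilon^4$. For $X\in{}^*H$ with $\|X\|<1$, put
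$$w(X)=w_2+\varepsilon^3X,\qquad Z(X)=\frac{w(X)-w}{\varepsilon}=\frac{w_2-w}{\varepsilon}+\varepsilon^2X .$$
Let $R(X)$ be the continuation value of $\mu_{Z(X)}$. From (1) and Lemma 3.1(ii),
$$\|R(X)-W^*\|\le C\delta+C\varepsilon^{-2}\|w(X)-W^*\|^2\le C'\varepsilon^4 .\tag{3}$$
Thus $G(X)=\varepsilon^{-3}(R(X)-w_2)$ is infinitesimal for every such $X$.

By Lemma 3.1(i), $r_{\mu_Z}$ and $P_{\mu_Z}$ are germs in $(Z,t)$. The first bound in (1) shows, as before, that the same is true of $W_{\mu_Z}$. Moreover $(w_2-w)/\varepsilon$ is infinitesimal and tame. Hence $G$ is a tame vector in the Banach space of bounded holomorphic maps from the complexified unit ball of $H$ to the complexification of $H$ that preserve real points.

If $G=0$, take $X=0$. Otherwise Lemma 2.1 gives $G=\lambda\Gamma(t')$ with $\Gamma(0)\neq0$. The map $\Gamma(0)$ is nonzero somewhere in the real unit ball, so $\lambda$ is infinitesimal. Apply the analytic Implicit Function Theorem to
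$$X=\lambda\,\Gamma(t')(X)$$
at $(X,\lambda,t')=0$. It gives a solution $X$ that is a germ in $(\lambda,t')$, and is therefore tame and infinitesimal.

In either case $w(X)$ is tame and $R(X)=w(X)$. Put $e=\|w(X)-W^*\|$, so that $e\in\mathcal E$ and $e\le2\varepsilon^3$. The first inequality in (3) gives $e\le C\delta+2C\varepsilon e$. Hence $e\le2C\delta\in\mathfrak b$. This contradiction proves (i).

By Theorem 1.2(iii), the set of $(\theta,t)$ such that $T_\theta\Psi_j(t)=\Psi_j(t)$ on $Y$ is definable. Since $T_\theta$ contracts the supremum norm on $Y$, this is exactly the set where $\Psi_j(t)=W_\theta$ on $Y$. Part (i) therefore makes $W_\theta(y)$ definable. The rest follows from Theorems 1.1 and 1.2(i). Q.E.D.

COROLLARY 3.1. *Under Assumptions 1 to 4 there is an integer $N$ with the following property. Every line segment in $S\times\Theta$ can be cut at no more than $N$ points so that, on each remaining open interval, $V$ and every coordinate of $\sigma$ are analytic and either constant or strictly monotone.*

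*Proof.* The restrictions to segments form a definable family. Take an analytic cell decomposition of the family, with position along the segment as the last variable. Refine it by the signs of the derivatives in that variable. Q.E.D.

The same method describes long run behavior.

COROLLARY 3.2. *Let Assumptions 1 to 4 hold, and let $p>0$.*

- (i) *The optimal state process has a unique invariant density $\pi_\theta(s)$, and it is jointly definable. So is every aggregate $M(\theta)=\int m(s,h(s,\sigma(s,\theta),\theta),\theta)\,\pi_\theta(s)\,ds$ with $m$ bounded and subanalytic.*
- (ii) *Suppose $\theta=(q,\vartheta)$, where $q\in\mathbb R^n$ is a price vector and $M(q,\vartheta)\in\mathbb R^n$ is such an aggregate, interpreted as demand. There is an $N$ such that every equilibrium set $\{q:M(q,\vartheta)=z\}$ has at most $N$ connected components. For each $\vartheta$, it has at most $N$ points for all supplies $z$ outside a closed null set.*

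*Proof.* Choose $0<c<\min p$, and let $y(s)$ be the optimal post-decision state, which is unique almost everywhere. Invariant densities are the solutions of
$$\pi=c+\int\big(p(y(s),\cdot,\theta)-c\big)\pi(s)\,ds .$$
The integral operator is positive and has norm $1-c\operatorname{vol}S<1$ on $L^1$. So the solution is unique, and the powers of the operator decay geometrically on the analogue of $H$ for $S$.

Since $W^*$ is tame, $y$ can be chosen subanalytic at $\theta^*$. The operator is then tame by Lemma 2.2, and so is $\pi_{\theta^*}$. Lemma 2.3 places all the $\pi_\theta$ in finitely many analytic families. For fixed families containing $W_\theta$ and $\pi_\theta$, the displayed equation and $M$ involve only integrals of subanalytic functions. This proves (i).

The bound in (ii) comes from Theorem 1.2(i). By the fiber dimension formula [13], the values at which a definable map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has an infinite fiber form a definable set of dimension less than $n$. Its closure is null. Q.E.D.

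## 4. EXAMPLES

*Growth with an arbitrary technology.* Let output $s$ lie in $[s_0,s_1]$ and investment $y$ in $[y_0,s-c_0]$, where $y_0,c_0>0$ and $y_0+c_0\le s_0$. Utility $u(s-y,\theta)$ is analytic and strictly concave in consumption. Next period's output is lognormal with median $f(y,\theta)$ and fixed log-variance, conditioned to lie in $[s_0,s_1]$. The production function $f$ is positive and analytic, but may have any shape.

Proposition 1.1(c) applies. Investment may jump, and either constraint may bind. Nevertheless it is analytic in $(s,\theta)$ on each of finitely many cells, and the number of its jumps and kinks is bounded uniformly in $\theta$.

Here the discount factor may range over all of $[0,1)$. Write $p=c+(1-c\operatorname{vol}S)\tilde p$ with $0<c<\min p$. The term $c$ adds the same amount to the value of every action. So the model with density $\tilde p$ and discount factor $\beta(1-c\operatorname{vol}S)$ has the same optimal plans, and Theorem 3.1 applies to it for $\beta\in[0,1]$. In particular, the effect of patience on investment reverses only a bounded number of times, even as $\beta\to1$.

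Three further examples mark the limits of the theorem. In each, $0<\beta<1$.

*Logarithms are unavoidable.* Let the state be drawn uniformly from $[0,1]^2$ each period, let $h$ be constant, and let two actions pay $0$ and $\theta-s_1s_2$. All four assumptions hold. We have $W_\theta=0$ for $\theta\le0$, and
$$W_\theta=\frac{3\theta^2-2\theta^2\log\theta}{4(1-\beta)}\qquad(0<\theta\le1).$$
Thus the continuation value is neither subanalytic nor twice differentiable in $\theta$.

*A $C^\infty$ density is not enough.* Let $S=Y=[0,1]$ and $U=s$. The two actions give $y=s$ and $y=0$. Let
$$p(y,s)=1+\chi(y)(2s-1),\qquad\chi(y)=\tfrac1{10}e^{-1/y}\sin(1/y),\qquad\chi(0)=0 .$$
Then $W$ is a constant plus $c\chi$, where $c=\frac16+\beta\int(2s-1)\max(c\chi(s),0)\,ds$. Since $|c-\frac16|\le|c|/10$, we have $c>0$. The optimal action switches at each of the infinitely many sign changes of $\chi$.

*Noise is needed.* Let $s'=g(s)=s(2-s)$ on $[0,1]$, and let two actions pay $0$ and $s-\frac12$. The data are polynomial, but $V(s)=\sum_n\beta^n\max(g^n(s)-\frac12,0)$ has a kink at every point $g^{-n}(\frac12)$.

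We do not know whether Assumption 4 can be dropped from Theorem 3.1. In its proof, that assumption enters only through Theorem 2.2.

## APPENDIX

The proofs of Lemmas 2.2 and 3.1 rest on a preparation theorem. Its form is that of Lion and Rolin [16], and the argument by cuts follows van den Dries, Macintyre and Marker [11]. Related results for nonstandard analytic functions are in [8]. Our version must keep track of analytic dependence on an infinite dimensional vector, so we prove it in full. We may assume ${}^*\mathbb R\ne\mathbb R$, since otherwise Lemma 2.2 is trivial and Lemma 3.1 is vacuous.

Fix a convex subring $O\subset{}^*\mathbb R$ containing an infinite element, with maximal ideal $\mathfrak b$. Fix a finite $W\in{}^*H$ that can be approximated by tame vectors to within every positive number outside $\mathfrak b$. We need two cases: $W=W^*$ for Lemma 3.1, and $O={}^*\mathbb R$, $W=0$ for Lemma 2.2.

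By polynomial boundedness, $O$ is closed under continuous subanalytic functions $\mathbb R\to\mathbb R$. A theorem of van den Dries and Lewenberg [10, (2.12)] then gives a field $K$ with $\mathbb R\subset K\subset O$ that is an elementary substructure of ${}^*\mathbb R$ in the subanalytic language and maps isomorphically onto $O/\mathfrak b$. We identify these two fields. For a Banach space $E$, let $E_K$ be the space of vectors in ${}^*E$ with norm in $O$, modulo those with norm in $\mathfrak b$.

A *coordinate* is an infinitesimal vector
$$\zeta=\big((W-w)/\varepsilon,\ t\big)\in{}^*(H\times\mathbb R^n),$$
with $w$ tame and $\varepsilon\in K$ a positive infinitesimal. Suppose $\varepsilon'\in K$ is positive and $\kappa=\varepsilon'/\varepsilon$ is infinitesimal. Choose a tame $w'$ with $Z'=(W-w')/\varepsilon'$ infinitesimal. Lemma 2.1, applied to $((w'-w)/\varepsilon,t)$, gives
$$\zeta=\Psi(t')+(\kappa Z',0),\qquad\Psi(0)=0 .\tag{4}$$
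Hence any finitely many coordinates are germs, vanishing at the origin, of a single coordinate. We pass to a common coordinate without comment.

An $E$-valued germ $F$ and a coordinate $\zeta$ define a *basic map* $x\mapsto F(\zeta,x)\bmod\mathfrak b$, from a box of small real radius in $K^m$ to $E_K$. Germs are Lipschitz, so identities between germs, including those involving composition, pass to basic maps.

Let $\mathcal K$ be the ordered field $K$ with all its constants, inversion, roots, and all real-valued basic maps. Functions are extended by zero where they are undefined. Let $\mathcal M$ be an ultrapower of $\mathcal K$ that is saturated beyond the cardinality of this language. The spaces $E_K$ and the vector-valued basic maps are carried along to the ultrapower.

Let $L$ be a substructure of $\mathcal M$. An *expression over $L$* is the value $F(t)$ of a basic map at an infinitesimal tuple $t$ from $L$; we suppress $\zeta$. Write $\bar F$ for the germ obtained by setting $\zeta=0$. The expression is *normal* if $\bar F(0)\ne0$. Consider the following property of $L$.

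(N) *Every expression over $L$, with values in any nonzero Banach space, is an element of $L$ times a normal expression over $L$.*

LEMMA A.1. *$K$ satisfies* (N).

*Proof.* Absorb $t$ into the coordinate, so that the expression is $F(\zeta)$. If its norm lies in $\mathfrak b$, it is zero in $E_K$. Otherwise use (4) with $\kappa/\|F(\zeta)\|$ infinitesimal. Then
$$F(\zeta)=F(\Psi(t'))+\kappa F_1(Z',t',\kappa)$$
for a germ $F_1$. By Lemma 2.1 the first term is $\lambda\Psi_1(t'')$ with $\Psi_1(0)\ne0$. Here $|\lambda|$ has the order of magnitude of $\|F(\zeta)\|$, so $\kappa/\lambda$ is infinitesimal. Thus $F(\zeta)=\lambda[\Psi_1+(\kappa/\lambda)F_1]$, and the bracket is normal. Finally reduce $\lambda$ modulo $\mathfrak b$. Q.E.D.

A *cut* of $L$ is a maximal convex subset of $\mathcal M\setminus L$. A *monomial* with center $c\in L$ is a function $\lambda|x-c|^q$ with $\lambda\in L$ and $q\in\mathbb Q$. Its comparison with any element of $L$ is constant on a cut. A function on a cut is *prepared* if it equals $\nu_0F(\nu_1,\dots,\nu_n)$, where the $\nu_i$ are monomials with a common center, $\nu_1,\dots,\nu_n$ are infinitesimal, and $\bar F(0)\ne0$. We allow $\nu_0=0$.

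LEMMA A.2. *Suppose $L$ satisfies* (N). *On any cut of $L$, any finitely many terms in $x$ with parameters from $L$ are prepared with a common center. Moreover, the substructure $L\langle x\rangle$ generated by $L$ and a point $x$ of the cut satisfies* (N).

*Proof.* We first show that every vector-valued $F(\nu_1,\dots,\nu_n)$, with infinitesimal monomials $\nu_i$, is prepared. There are two kinds of cut.

*Case 1: for some $c\in L$, no element of $L$ has the order of magnitude of $|x-c|$.* We use only this center. The ratio of two nonzero monomials with different exponents is then infinitesimal or infinite.

Choose a root $u$ of $|x-c|$ of which all the $\nu_i$ are integer powers, up to constants. Among those with positive exponent, take roots to make the exponent one, and call the largest in absolute value $v_1=\lambda_1u$. Each of them is a finite constant times a power of $v_1$. Treat the negative exponents in the same way, obtaining $v_2=\lambda_2/u$. If either kind is absent, take the corresponding $v_i$ to be zero.

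The product $v_1v_2$ is an infinitesimal constant. Collecting its powers in the Taylor series gives
$$F(\nu)=G_1(t,v_1)+v_2G_2(t,v_2),$$
with $t$ an infinitesimal tuple from $L$.

Regard $G_1$ as an expression with values in a Banach space of convergent power series in $v_1$. By (N), after extracting a constant we may assume that $\bar G_1(0,\cdot)$ vanishes to a finite order $m$. Then
$$G_1=\sum_{i<m}R_i(t)v_1^i+v_1^mR_m(t,v_1),$$
with $R_m$ normal. Apply (N) to the other $R_i$, and treat $G_2$ likewise. This writes $F(\nu)$ as a finite sum of prepared functions whose leading monomials have distinct exponents. Factoring out the dominant monomial prepares the sum.

*Case 2: for every $c\in L$ there is $\rho\in L$ with $x-c=\rho(1+v')$ and $v'$ infinitesimal on the cut.* This covers all remaining cuts, because $\mathbb R\subset L$. Call an infinitesimal function $(x-c)/\rho$ a *local variable*; $v'$ is one.

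Every monomial is a constant times $(1+v')^q$. Among finitely many local variables, choose one, $v$, with the least $|\rho|$. Each of the others is an infinitesimal constant plus a finite constant times $v$. Thus finitely many monomials, whatever their centers, are constants times normal expressions in $(t,v)$. In particular $F(\nu)=G(t,v)$.

By (N), as in Case 1, we may assume $\bar G(0,v)=ev^m+\cdots$ with $e\neq0$. We use induction on $m$, the case $m=0$ being immediate. Choose a functional $\ell$ with $\ell(e)=1$. The Implicit Function Theorem gives an infinitesimal zero $v_0\in L$ of $\partial_v^{m-1}\ell G(t,\cdot)$. Expanding there,
$$G=\sum_{i<m}R_i(t)(v-v_0)^i+(v-v_0)^mR_m(t,v),\qquad \ell R_{m-1}(t)=0,\quad\bar R_m(0)=e .$$
Write $v-v_0=\rho(1+v')$ with a new local variable $v'$. By (N), $R_i=\lambda_iF_i$ with $F_i$ normal for $i<m$. Divide $G$ by the largest in absolute value of $\rho^m$ and the $\lambda_i\rho^i$. The result is an expression $G'(t',v')$ with
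$$\bar G'(0,v')=\sum_{i\le m}c_i(1+v')^i\not\equiv0,\qquad c_m\in\mathbb Re,\qquad\ell(c_{m-1})=0 .$$
If this polynomial vanished to order $m$ at zero, it would equal $c_m(v')^m$ with $c_m\ne0$. Then $c_{m-1}=-mc_m$, contradicting $\ell(c_{m-1})=0$. So the order has dropped, and the induction is complete.

Now consider terms. Constants and $x-c$ are prepared, and products, inverses and roots of prepared functions are prepared. For a sum, factor out the larger leading monomial. The ratio is an infinitesimal monomial or a finite constant, after a change of center in Case 2, so the claim just proved applies.

Prepared functions have constant sign on the cut. Hence finite ones have constant standard parts, and it is constant along the cut whether a tuple of them lies in the box of a basic map. If it does, expand the basic map at the standard part. The displacements are infinitesimal prepared functions, so the claim applies again. Thus all terms are prepared.

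Finally, an expression over $L\langle x\rangle$ is the value at $x$ of some $F(\nu)$. Its prepared form gives (N). Q.E.D.

For a cut inside $(0,1)$ we can take $|x-c|$ infinitesimal. This is automatic in Case 1. In Case 2, include $x$ minus its standard part among the local variables.

LEMMA A.3. *The structure $\mathcal K$ admits definable selections. Let $f_1,\dots,f_m$ be $\mathcal K$-definable functions of $(b,x)\in K^n\times(0,1)$. There are a finite $\mathcal K$-definable partition of $K^n$ and $\mathcal K$-definable functions $0=\xi_0\le\dots\le\xi_N=1$ of $b$ such that, over each piece and on each band $\xi_{j-1}(b)<x<\xi_j(b)$,*
$$f_i=\lambda_i(b)u^{q_i}F_i(\nu),\qquad u=|x-c(b)|,\qquad\bar F_i(0)=1 .\tag{5}$$
*Here $c(b)$ lies outside the band, each component of $\nu$ has the form $\lambda(b)u^q$, and $u$ is one of the components. The centers and coefficients are $\mathcal K$-definable and the exponents are rational. If $f_i$ is bounded by a real constant, it also has the form $G_i(\nu)$. We may require $|\nu|\le r$, for a real $r>0$ prescribed as any function of the germs involved.*

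*Proof.* Fix $b\in\mathcal M^n$. By Lemmas A.1 and A.2, $L=K\langle b\rangle$ satisfies (N), and any finitely many terms are prepared on each cut of $L$. The resulting identities, and bounds on $\nu$ by any given real radius, are first order conditions on $x$. By saturation they hold on an interval that contains the cut, excludes the center, and has endpoints in $L\cup\{\pm\infty\}$. By saturation again, finitely many such intervals and finitely many points of $L$ cover $\mathcal M$.

For small radii the terms have constant sign on each interval. So a quantifier-free formula over $L$ that has a solution in $\mathcal M$ has one in $L$. Since $b$ was arbitrary, saturation yields a finite list of terms in $b$ that contains a solution whenever there is one. This gives quantifier elimination and definable selections, and shows that definable functions are piecewise terms.

The first paragraph therefore applies to the $f_i(b,\cdot)$. On a cut, a bounded $f_i$ is its standard part plus an infinitesimal prepared function, so it has the form $G_i(\nu)$. For each $b$, the conclusion of the lemma is one first order statement about $b$, involving finitely many terms and germs. By saturation finitely many such statements cover $\mathcal M^n$, and hence $K^n$. Q.E.D.

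*Proof of Lemma 2.2.* Take $O=K={}^*\mathbb R$ and $W=0$. Every coordinate is then of the form $\Psi(t)$, so $\mathcal K$-definable means subanalytic with parameters. We count the entries of $t$ among the components of $\nu$, with exponent zero.

Following the termwise integration in [9], we show by induction on $k$ that
$$\int\Phi(\varphi)\prod_i\log g_i\,d\tau$$
is tame for any finitely many positive subanalytic $g_i$. Indicators of subanalytic sets are among these logarithms. The integrands are integrable by Theorem 1.2(iv), because the Łojasiewicz inequality bounds $|\log g_i|$ by a multiple of $1+|\log\operatorname{dist}(\tau,B)|$ for a nowhere dense subanalytic set $B$. For $k=0$, expand $\Phi$ at the standard part of $\varphi$.

For $k\ge1$, apply Lemma A.3 to $\varphi$ and the $g_i$. On a band the integrand is a finite sum of terms $G(\nu)\log^ju$, multiplied by logarithms of functions of $b$. Choose $r$ so that each series $G=\sum G_I\nu^I$ converges absolutely on a polydisc strictly larger than one containing the values of $\nu$.

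The monomial $\nu^I$ is a function of $b$ times $u^{q_I}$, and the $q_I$ have a common denominator. Thus $q_I+1$ is either zero or bounded away from zero. It follows that $\nu^I\log^ju$ has an antiderivative
$$u\,\nu^I\sum_{i\le j+1}c_{iI}\log^iu,$$
with real coefficients $c_{iI}$ bounded uniformly in $I$. Summing over $I$ gives an antiderivative $\sum_iuG^{(i)}(\nu)\log^iu$, in which the series $G^{(i)}$ converge on the same polydisc. It tends to zero at an end of the band where $u=0$. At any other end its value is an integrand of the same kind in $k-1$ variables. Q.E.D.

We return to general $O$ and $W$. The next step is a change of variables that makes the boundaries between regimes independent of $\zeta$.

Let $D=\prod_{i=1}^k(\{1,\dots,N_i\}\times(0,1))$, with points $\tau=(j_1,\tau_1,\dots,j_k,\tau_k)$. A *substitution* consists of weights $g_{ij}\ge0$, with $\sum_jg_{ij}=1$, where $g_{ij}$ depends only on the first $i-1$ pairs. It defines
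$$s_i(\tau)=\sum_{j<j_i}g_{ij}+\tau_ig_{ij_i},\qquad J(\tau)=\prod_ig_{ij_i}.\tag{6}$$
For any measurable real weights, $s$ carries $J\,d\tau$ to Lebesgue measure on the cube. Indeed, conditional on the earlier pairs, $s_i$ is uniform.

Call a function on a subanalytic set over $K$ *strong* if it equals $F(\zeta,\varphi(\tau))\bmod\mathfrak b$, where:

- $\varphi$ is subanalytic over $K$ and bounded by a real constant;
- $F$ is analytic near $\{0\}\times\Lambda$, where $\Lambda$ is the set of standard parts of values of $\varphi$.

The set $\Lambda$ is compact. For if a real point lies in its closure, the distance from that point to the range of $\varphi$ is infinitesimal, and $K$ contains positive infinitesimals. A strong function is a *unit* if $F>0$ on $\{0\}\times\Lambda$. A *regular* function is a subanalytic function over $K$ times a unit.

We use the following closure properties.

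- Products of regular functions, and rational powers of positive ones, are regular.
- A regular function bounded by a real constant is strong: append its subanalytic factor to $\varphi$.
- Regular functions on finitely many disjoint subanalytic pieces combine into one: append a label to $\varphi$.
- If a basic map is positive on its box when $\zeta=0$, its composite with strong functions taking values in that box is a unit.
- A sum of nonnegative regular functions is regular. Indeed,
$$\omega_1F_1+\omega_2F_2=(\omega_1+\omega_2)\big(\omega F_1+(1-\omega)F_2\big),$$
where $\omega=\omega_1/(\omega_1+\omega_2)\in[0,1]$, with $0/0=0$, is subanalytic.

LEMMA A.4. *For any finitely many $\mathcal K$-definable functions $f_i$ on $(0,1)^k$, there is a substitution with regular weights such that every $f_i\circ s$ is regular on the subanalytic set $\{J>0\}$.*

*Proof.* We use induction on $k$. For $k=0$ the functions are constants. Otherwise apply Lemma A.3 in the last variable. Then apply the inductive hypothesis to the following functions of $b$: the indicators of the pieces, the gaps $\xi_j-\xi_{j-1}$, the distances $d$ from the centers to their bands, and all the coefficients in (5) and in $\nu$.

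The pieces become subanalytic, since a regular function has a subanalytic zero set. Use the gaps as the weights $g_{kj}$, and use equal weights where an earlier factor of $J$ vanishes. On the $j$th band, $u$ is either $d+\tau_kg_{kj}$ or $d+(1-\tau_k)g_{kj}$, so it is regular. The components of $\nu$ are then regular and bounded, hence strong. For small $r$, $F_i(\nu)$ is a unit, and (5) is regular. Q.E.D.

*Proof of Lemma 3.1.* Take $W=W^*$, and treat each cube of $S$ separately. Write $Q^*=Q_{W^*,\theta^*}$ and $V^*=\max_aQ^*$. Both are Lipschitz with a real constant.

For any coordinate we have $W^*=w+\varepsilon Z^*$ with $w$ finite and tame, and the evaluation map $(W,y)\mapsto W(y)$ is analytic. Hence, near each real point of $S\times A$, the reduction of $Q^*$ modulo $\mathfrak b$ is a basic map of the displacement from that point. By compactness this reduction is $\mathcal K$-definable. Its maximum over actions is attained at the reduction of a maximizer of $Q^*$, and equals the reduction of $V^*$.

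Choose a $\mathcal K$-definable maximizer. Describe it by the label of its cube in $A$ and by angles $\alpha\in[-\pi/2,\pi/2]^l$, with $a=\sin\alpha$ coordinatewise. Apply Lemma A.4 to the angles and to the indicators of the labels. The label becomes subanalytic in $\tau$ and the angles become strong. On $\{J=0\}$ give both arbitrary constant values.

Use one coordinate $\zeta=(Z^*,t)$ for all these functions and all the weights. This fixes $w$ and $\varepsilon$. The weights have the form $\omega_{ij}F_{ij}(Z^*,t,\varphi)$ with $\omega_{ij}\ge0$. Include the $\omega_{ij}$, the labels and $\tau$ among the components of $\varphi$.

Extend $\varphi$ from $K$ to ${}^*\mathbb R$ by its defining formula. Since $K$ is an elementary substructure, the standard parts of its values still lie in $\Lambda$. Replace $Z^*$ by $Z$ in the formulas for the angles, obtaining $\alpha^Z$, and put
$$g^Z_{ij}=\frac{\omega_{ij}F_{ij}(Z,t,\varphi)}{\sum_{j'}\omega_{ij'}F_{ij'}(Z,t,\varphi)} .$$
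The denominator equals one on $\{0\}\times\Lambda$. So for $Z$ in a ball of small real radius these weights form a substitution, with maps $s^Z$ and $J^Z$ given by (6). Let $\mu_Z$ be the image of $J^Zd\tau$ under $(s^Z,\sin\alpha^Z)$, with the labels unchanged. It is exactly a randomized plan for every such $Z$.

To prove (i), write
$$\int\Phi(s,a,\theta^*)\,d\mu_Z=\int\tilde\Phi(Z,t,\theta^*,\varphi(\tau))\,d\tau,$$
where $\tilde\Phi$ is analytic near $\{(0,0,\theta_0)\}\times\Lambda$. By compactness, $\tilde\Phi$ is an analytic function of $(t,\theta,\varphi)$ with values in the Banach space of bounded holomorphic functions of $Z$ on a small ball. By Lemma 2.2 the integral is a finite tame vector of that space. Lemma 2.1 gives (i).

To prove (ii), first take $Z=Z^*$. Let $B$ be a closed nowhere dense subanalytic set over $K$ that contains the boundary of $D$ and off which $\varphi$ is continuous. Fix $\eta\in K$ with $0<\eta<1$. If $\tau$ is at distance at least $\eta$ from $B$, its reduction $\bar\tau$ lies outside $B$. Continuity at $\bar\tau$ transfers from $K$ to ${}^*\mathbb R$ and gives $\varphi(\tau)\equiv\varphi(\bar\tau)\bmod\mathfrak b$.

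At $\bar\tau$, either $J=0$ or the action maximizes the reduction of $Q^*$. So the integrand $J^{Z^*}(V^*-Q^*)$ at $\tau$ lies in $\mathfrak b$, and in particular is less than $\eta$. On the remaining set it is bounded by a real constant, and that set has volume at most $C\eta$ by Theorem 1.2(iv). Hence $\mathcal L(\mu_{Z^*})\le C'\eta$ for every such $\eta$, which means that $\mathcal L(\mu_{Z^*})\in\mathfrak b$.

Finally,
$$\mathcal L(\mu_Z)=\int V^*ds-\int Q^*(s^Z,\sin\alpha^Z)J^Zd\tau$$
has second derivatives in $Z$ bounded by a real constant, because $W^*$ is finite in $H$. Therefore
$$\mathcal L(\mu_Z)+\mathcal L(\mu_{2Z^*-Z})\le2\mathcal L(\mu_{Z^*})+C\|Z-Z^*\|^2 .$$
Every loss is nonnegative, so (ii) holds with $\delta=2\mathcal L(\mu_{Z^*})$. Q.E.D.
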